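\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Short Proof of Factor Agreement in Block Coordinate Descent\\ for Sensor Network Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensor network localization can be approached by keeping two copies of each unknown position, penalizing their difference, and minimizing over one vector at a time. Nishijima and Nakata proved that the accumulation points of this method are stationary and that the two copies agree there once the penalty parameter exceeds an explicit threshold. We give a short, self-contained proof of both results. Stationarity follows from the continuity of one iteration. The threshold follows from one application of the Cauchy--Schwarz inequality at the sensor whose two copies are farthest apart. The proof needs no external convergence theorem, eigenvalue estimate, or auxiliary optimization problem. It also yields agreement without a connectivity assumption and when the parameter equals the threshold. An example shows that the threshold cannot be lowered by any uniform factor.
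\end{abstract}

\section{Preliminaries}
\subsection{Introduction}
In sensor network localization (SNL), we are given anchors $\bm a_{m+1},\dots,\bm a_{m+n}\in\mathbb R^d$, a set $E_{\rm ss}$ of sensor--sensor pairs, a set $E_{\rm sa}$ of sensor--anchor pairs, and a measured distance for each of these pairs. The task is to find positions $\bm x_1,\dots,\bm x_m\in\mathbb R^d$ of the sensors that fit the measurements. Because the data may be noisy, a common formulation is to minimize
\begin{equation}\label{eq:snl}
\frac12\sum_{ij\in E_{\rm ss}}\bigl(\|\bm x_i-\bm x_j\|_2^2-d_{ij}^2\bigr)^2
+\frac12\sum_{ik\in E_{\rm sa}}\bigl(\|\bm x_i-\bm a_k\|_2^2-d_{ik}^2\bigr)^2 .
\end{equation}
This is the Burer--Monteiro form \cite{BM} of a rank-constrained semidefinite programming problem.

Nishijima and Nakata \cite{NN} replaced the matrix of positions in (\ref{eq:snl}) by two factors $U$ and $V$, added the penalty $\frac\gamma2\|U-V\|_F^2$, and applied block coordinate descent. Their main theorem \cite[Theorem~4]{NN} states that $U=V$ at every accumulation point if the factors start equal and $\gamma$ exceeds a threshold determined by the initial error and the degrees of the sensors. Their proof has two stages. First, they derived stationarity \cite[Theorem~3]{NN} from a theorem of Xu and Yin \cite{XY} on convergence to Nash equilibria. Second, they turned the stationarity conditions into a quadratic form and showed it to be positive definite by using the Gershgorin circle theorem and Lagrange multipliers. Wu \textit{et al.} \cite{Wu} later applied a similar splitting to multi-agent state estimation, and their convergence analysis also rests on \cite{XY}.

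Agreement of the factors has also been studied outside SNL. Zhu \textit{et al.} \cite{Zhu} had established it for symmetric nonnegative matrix factorization, and Yang \textit{et al.} \cite{Yang} treated a wider class of regularized least-squares models. Hu \cite{Hu} gave criteria for general transpose-symmetric losses, including one in terms of the initial objective value and a Lipschitz constant. However, these criteria are all spectral. To obtain the threshold of \cite{NN} from them, one must still account for the anchors and bound an eigenvalue or a Lipschitz constant by the degrees.

In this paper, we prove the main theorem of \cite{NN} (Theorem~\ref{thm:main}) by examining a single sensor. We treat an anchor as a node whose two copies are fixed and equal. The difference between the two stationarity conditions at a sensor is then one short equation, and the threshold is what the Cauchy--Schwarz inequality gives for that equation. We also prove the stationarity theorem in full (Theorem~\ref{thm:stationary}), so no result of \cite{NN} or \cite{XY} is assumed.

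The individual ideas are known. Subtracting the two stationarity conditions is a step in \cite{Hu,NN,Zhu}. Passing to a largest component is the classical argument for diagonally dominant matrices \cite{Taussky}, which also underlies the Gershgorin theorem. Our proof of stationarity is Zangwill's argument \cite{Zangwill} for a continuous descent map. Our contribution is to show that, when these ideas are applied directly to the position vectors, the remaining apparatus can be dropped.

Section~\ref{sec:analysis} describes the method, gives the proofs, and compares them with the original ones. Section~\ref{sec:example} examines the sharpness of the threshold, and Section~\ref{sec:conclusion} concludes the paper.

\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|_2$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $I_d$ is the identity matrix of order $d$.
\item Sensors are numbered $1,\dots,m$ and anchors $m+1,\dots,m+n$. Pairs are unordered, and $E\coloneqq E_{\rm ss}\cup E_{\rm sa}$.
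\item For a sensor $i$, we write $E_{\rm ss}[i]$ for its neighboring sensors, $E_{\rm sa}[i]$ for its neighboring anchors, and $E[i]$ for their union. We set
\[
\kappa\coloneqq\max_{1\le i\le m}\bigl(4|E_{\rm ss}[i]|+|E_{\rm sa}[i]|\bigr).
\]
\end{itemize}

\section{Method and analyses}\label{sec:analysis}
\subsection{The block coordinate descent method}
The variables are $U=(\bm u_1,\dots,\bm u_m)$ and $V=(\bm v_1,\dots,\bm v_m)$ in $\mathbb R^{d\times m}$. For each anchor $k$, we define the constants $\bm u_k=\bm v_k\coloneqq\bm a_k$. For each node $i$ and each pair $ij\in E$, let
\[
\bm\delta_i\coloneqq\bm u_i-\bm v_i,\qquad
r_{ij}\coloneqq(\bm u_i-\bm u_j)^\top(\bm v_i-\bm v_j)-d_{ij}^2 .
\]
Thus, $\bm\delta_k=\bm 0$ at every anchor. For a penalty parameter $\gamma>0$, the objective function is\footnote{This is the function in \cite{NN}. There, a residual is the inner product of $\bm g\bm g^\top$ with $(I_d,U)^\top(I_d,V)$ minus the squared measurement, where $\bm g=(\bm 0;\bm e_i-\bm e_j)$ or $\bm g=(\bm a_k;-\bm e_i)$ and $\bm e_i$ is the $i$th unit vector of $\mathbb R^m$. That inner product equals $((I_d,U)\bm g)^\top((I_d,V)\bm g)$, and $(I_d,U)\bm g$ is $\bm u_i-\bm u_j$ or $\bm a_k-\bm u_i$, respectively.}
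\[
F(U,V)\coloneqq\frac\gamma2\|U-V\|_F^2+f(U,V),\qquad
f(U,V)\coloneqq\frac12\sum_{ij\in E}r_{ij}^2 ,
\]
which reduces to (\ref{eq:snl}) when $U=V$. Its partial gradients at sensor $i$ are
\begin{equation}\label{eq:grad}
\nabla_{\bm u_i}F=\gamma\bm\delta_i+\sum_{j\in E[i]}r_{ij}(\bm v_i-\bm v_j),\qquad
\nabla_{\bm v_i}F=-\gamma\bm\delta_i+\sum_{j\in E[i]}r_{ij}(\bm u_i-\bm u_j).
\end{equation}

An \emph{update} minimizes $F$ over one column while the other columns are held fixed. Let $T$ be the composition of the $2m$ updates, taken in the order $\bm u_1,\dots,\bm u_m,\bm v_1,\dots,\bm v_m$. The method generates the sequence
\begin{equation}\label{eq:bcd}
(U^{(p+1)},V^{(p+1)})=T(U^{(p)},V^{(p)})\qquad(p=0,1,\dots).
\end{equation}
This is \cite[Algorithm~1]{NN} without the stopping test, which plays no role in statements about the infinite sequence.

\subsection{Analyses of the method}
We begin with the only properties of the updates that we need.

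\begin{lemma}\label{lem:update}
Each update is a well-defined continuous map, and it strictly decreases $F$ unless it leaves the point unchanged.
\end{lemma}
\begin{proof}
As a function of $\bm u_i$, $F$ is quadratic with the positive definite Hessian
$\gamma I_d+\sum_{j\in E[i]}(\bm v_i-\bm v_j)(\bm v_i-\bm v_j)^\top$.
Its minimizer is therefore unique. It solves a nonsingular linear system whose coefficients are polynomials in the other columns, so it depends continuously on them. The case of $\bm v_i$ is symmetric.
\end{proof}

Next, we prove stationarity. The following theorem contains \cite[Theorem~3]{NN}. Only part~(i) is needed for the main theorem.

\begin{theorem}\label{thm:stationary}
For any $\gamma>0$ and any initial point, sequence~(\ref{eq:bcd}) has the following properties.
\begin{enumerate}[(i)]
\item Every accumulation point $(U^*,V^*)$ is a stationary point of $F$ with $F(U^*,V^*)\le F(U^{(0)},V^{(0)})$.
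\item If every sensor is joined to an anchor by a path in $E$, then the sequence is bounded and its distance to the set of stationary points of $F$ tends to zero.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The values $F(U^{(p)},V^{(p)})$ are nonincreasing and nonnegative, so they converge, and $F$ equals their limit at every accumulation point. This gives the inequality. Because $T$ is continuous, $T(U^*,V^*)$ is also an accumulation point, and hence $F(T(U^*,V^*))=F(U^*,V^*)$. By Lemma~\ref{lem:update}, none of the $2m$ updates moves $(U^*,V^*)$. Each column thus minimizes $F$ given the others, so all partial gradients vanish.

(ii) Because $F$ is bounded along the sequence, so are all $\bm\delta_i$ and $r_{ij}$. The identity
\[
\|\bm u_i-\bm u_j\|_2^2+\|\bm v_i-\bm v_j\|_2^2=\|\bm\delta_i-\bm\delta_j\|_2^2+2(r_{ij}+d_{ij}^2)
\]
then bounds $\bm u_i-\bm u_j$ and $\bm v_i-\bm v_j$ for every $ij\in E$. Summing along a path to an anchor bounds $\bm u_i$ and $\bm v_i$. The distance from a bounded sequence to its set of accumulation points tends to zero, and these points are stationary by~(i).
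\end{proof}

Finally, we prove the main theorem. In \cite[Theorem~4]{NN}, it is stated with strict inequality in (\ref{eq:threshold}) and under the connectivity assumption of Theorem~\ref{thm:stationary}(ii).

\begin{theorem}\label{thm:main}
Let $U^{(0)}=V^{(0)}$, and let $\gamma>0$ satisfy
\begin{equation}\label{eq:threshold}
\gamma\ \ge\ \gamma_0\coloneqq\frac12\sqrt{2\kappa f(U^{(0)},V^{(0)})}.
\end{equation}
Then $U^*=V^*$ at every accumulation point $(U^*,V^*)$ of sequence~(\ref{eq:bcd}).
\end{theorem}
\begin{proof}
Suppose that $U^*\ne V^*$, and evaluate all $\bm\delta_j$ and $r_{ij}$ at $(U^*,V^*)$. Choose a sensor $i$ for which $M\coloneqq\|\bm\delta_i\|_2>0$ is largest. Both gradients in (\ref{eq:grad}) vanish by Theorem~\ref{thm:stationary}(i), and subtracting them gives
\begin{equation}\label{eq:key}
2\gamma\bm\delta_i=\sum_{j\in E[i]}r_{ij}(\bm\delta_i-\bm\delta_j).
\end{equation}
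The norm $\|\bm\delta_i-\bm\delta_j\|_2$ is at most $2M$ if $j$ is a sensor and equals $M$ if $j$ is an anchor. Hence, by the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:cs}
4\gamma^2M^2\le\Bigl(\sum_{j\in E[i]}r_{ij}^2\Bigr)\Bigl(\sum_{j\in E[i]}\|\bm\delta_i-\bm\delta_j\|_2^2\Bigr)\le 2f(U^*,V^*)\,\kappa M^2 .
\end{equation}
In particular, $\kappa>0$. The penalty is positive at $(U^*,V^*)$ and zero at the initial point, so
\[
f(U^*,V^*)<F(U^*,V^*)\le F(U^{(0)},V^{(0)})=f(U^{(0)},V^{(0)}).
\]
Inequality~(\ref{eq:cs}) therefore gives $\gamma<\gamma_0$, which contradicts (\ref{eq:threshold}).
\end{proof}

\subsection{Relationship to the original proof}
The proof of Theorem~\ref{thm:main} consists of Lemma~\ref{lem:update}, Theorem~\ref{thm:stationary}(i), and the two lines (\ref{eq:key}) and (\ref{eq:cs}). It removes three parts of the proof in \cite{NN}.
\begin{enumerate}[(a)]
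\item To obtain stationarity, the original proof introduces multiconvexity and Nash equilibria, identifies the latter with stationary points, and verifies the hypotheses of \cite[Corollary~2.4]{XY}. The verification needs the compactness of the level sets, which is stated there without proof. Theorem~\ref{thm:stationary}(i) replaces all of this. It uses no compactness, which is why Theorem~\ref{thm:main} needs no connectivity.
\item The original proof then rewrites $F$ in terms of the rows of $U$ and $V$, with additional matrices and vectors for the two kinds of pairs, and derives a quadratic form on $\mathbb R^m$ for each coordinate. We keep the columns, on which the method already operates, and need only equation~(\ref{eq:key}) at one sensor.
\item Last, the original proof bounds a largest eigenvalue by the Gershgorin theorem, bounds the result by a nonsmooth maximization problem, reduces that problem to a smooth one, and solves it with Lagrange multipliers. Inequality~(\ref{eq:cs}) replaces these four steps. It also explains the weights in $\kappa$: the weight $4$ comes from $(2M)^2$ and the weight $1$ from $M^2$.
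\end{enumerate}
The boundary case $\gamma=\gamma_0$ is of some practical interest, because the experiments in \cite[Section~3.2]{NN} use exactly this value in their final phase.

\section{An example below the threshold}\label{sec:example}
In this section, we show that $\gamma_0$ in Theorem~\ref{thm:main} cannot be replaced by $\theta\gamma_0$ for any constant $\theta\in(0,1)$. Let $d=m=1$, place two anchors at $\pm2$, and let both (noisy) measured distances be $1$. Then $\kappa=2$ and
\[
f(u,v)=(uv+3)^2+4(u+v)^2 .
\]
For $u^{(0)}=v^{(0)}=t$, the threshold $\gamma_0=\sqrt{f(t,t)}$ tends to $3$ as $t\to0$. We may therefore fix $t\ne0$ and $\gamma$ such that $\theta\gamma_0<\gamma<3$.

Because $\partial F/\partial u=(8+\gamma+2v^2)u+(14-\gamma)v$ and $F$ is symmetric, the numbers $v^{(0)},u^{(1)},v^{(1)},u^{(2)},\dots$ are obtained from $t$ by iterating the bounded function
\[
\varphi(s)\coloneqq-\frac{14-\gamma}{8+\gamma+2s^2}\,s .
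\]
They are nonzero and alternate in sign. They cannot tend to zero, because $|\varphi(s)|\ge|s|$ whenever $s^2\le3-\gamma$. Hence, the bounded sequence $\{(u^{(p)},v^{(p)})\}$ has an accumulation point $(u^*,v^*)\ne(0,0)$ with $u^*v^*\le0$. At this point, $u^*\ne v^*$.

\section{Conclusion}\label{sec:conclusion}
We gave an elementary proof of the stationarity and agreement theorems of Nishijima and Nakata. An accumulation point is fixed by every update, and the stationarity conditions at the sensor with the largest discrepancy yield the threshold. The agreement theorem also holds at the threshold itself and for networks that are not connected to the anchors, and it fails if the threshold is reduced by a uniform factor.

Our example has inconsistent measurements and no sensor--sensor pairs. It therefore does not address how far the threshold can be lowered for exact measurements or for networks in which most neighbors of a sensor are sensors. These two cases are natural subjects for further study.

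\end{document}
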